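# Approximating Node Deletion to Constrained Unions of Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting a minimum weight set of nodes so that two disconnected cliques remain is known to be 2-approximable, as is the problem in which any number of cliques may remain. We obtain the factor 2 when a bound on the number of cliques, and a bound on the size of each, are part of the input. We also obtain it for node deletion to every fixed hereditary class of disjoint unions of cliques, or of complete multipartite graphs. For each infinite class of this kind the weighted problem is at least as hard to approximate as vertex cover.

The algorithms follow from one theorem. In deterministic polynomial time we produce a list of deletion sets, each leaving a disjoint union of cliques, such that *every* deletion set $X$ with this property satisfies $w(X\cup Y)\le 2w(X)$ for some $Y$ on the list. The list does not depend on the side constraints.

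*Key Words:* approximation algorithm; node deletion; cluster graph; complete multipartite graph; hereditary property

## 1. INTRODUCTION

Hochbaum [Hoc98, Remark 3.2] showed that a minimum weight node set whose removal leaves two disconnected cliques can be approximated within a factor of 2. This is her node biclique problem with the independence requirement, stated on the complement graph. She found it remarkable that leaving two cliques has the same guarantee as leaving one, which is the vertex cover problem. We ask how far this extends. May one prescribe any number of cliques, and also their sizes, without losing the factor 2?

A *cluster graph* is a disjoint union of cliques, called its *clusters*. Each problem below asks for a node set of minimum weight whose deletion leaves a cluster graph of a specified kind.

- *Bounded number of cliques.* The input includes $k$, and at most $k$ clusters may remain. On the complement graph this is deletion to a complete multipartite graph with at most $k$ parts.
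- *Bounded number and sizes.* The input includes $n_1\ge\dots\ge n_k$. At most $k$ clusters may remain, and the $i$th largest may have at most $n_i$ nodes.
- *Hereditary class.* The remaining graph must belong to a fixed nonempty class of cluster graphs that is closed under induced subgraphs.
- *Matroid constraint.* The remaining nodes must be independent in a given matroid, and each cluster may have at most a given number of nodes.

We give a polynomial time 2-approximation algorithm for each of them.

Hochbaum's method guesses a node in each clique and then approximates a vertex cover problem. For $k$ cliques it takes time $n^{O(k)}$. Hüffner et al. [HKMN10] use the connection to vertex cover in parameterized algorithms for a prescribed number of clusters. With no constraint on the clusters, the problem is *cluster vertex deletion*. Its approximation factor was reduced to $5/2$ [YWC17], to $9/4$ [FJS20], and finally to 2 by Aprile, Drescher, Fiorini, and Huynh [ADFH23]. Kratsch and Kunz [KK25] use that analysis to find a vertex cover whose excess over the optimum is at most the optimal cluster deletion weight. On chordal graphs cluster vertex deletion is polynomial [CL26].

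The algorithm of [ADFH23] yields a factor of 3 for our problems. One deletes the set $Y$ that it finds and solves the constrained problem exactly on what remains. If $X$ is a constrained optimum, the cost is at most $w(X\cup Y)\le w(X)+w(Y)\le 3w(X)$. We know of no better earlier bound, even for the first problem with $k$ in the input.

Our main result, Theorem 2.1, replaces the 3 in this estimate by 2, for all $X$ at once. For vertex cover the analogous property is immediate: the cover $Y$ of Bar-Yehuda and Even [BYE81] satisfies $w(Y\setminus X)\le w(X)$ for every cover $X$. For cluster graphs we obtain it by rounding a linear program whose variables are cliques.

Several tools are borrowed. The local ratio step [BYE85] for 4-cycles and wheels is from [ADFH23]. Merging twins and counting the nodes that split a clique are ideas of [FJS20, ADFH23]. Repeated sampling of sets in proportion to their fractional values goes back to Kleinberg and Tardos [KT02] and is used with cluster variables in [CCL+24]. Using an approximation algorithm as a separation oracle follows Carr and Vempala [CV02]. The main new step is a rule that withdraws each node from the sampling once it has received its share, together with the proof that every node does receive it.

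Section 2 reduces the main theorem to a rounding theorem. Section 3 derives inequalities for fractional solutions, and Section 4 uses them to prove the rounding theorem. Section 5 treats the four problems and the lower bound.

### Notation

The graph $G=(V,E)$ has $n$ nodes and nonnegative rational weights $w_v$. For any vector $c$ on the nodes, $c(S)=\sum_{v\in S}c_v$. The open and closed neighborhoods of $v$ are $N(v)$ and $N[v]$. Nodes with equal closed neighborhoods are *twins*. Cliques are nonempty, and two cliques are *separated* if they are disjoint and no edge joins them. A node outside a clique *splits* it if it has both a neighbor and a nonneighbor there.

A *cluster set* is a node set that induces a cluster graph or, equivalently, contains no induced path on three nodes. We work with the sets that are kept rather than with those that are deleted.

## 2. THE LIST ALGORITHM: AN APPROXIMATION TECHNIQUE

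**THEOREM 2.1.** *There is a deterministic polynomial time algorithm that, given $G$ and $w$, outputs a list of cluster sets with the following property. For every cluster set $K$, some $J$ on the list satisfies*

$$w\bigl(V\setminus(J\cap K)\bigr)\le 2\,w(V\setminus K).$$

The inequality is equivalent to

$$w(J\cap K)\ \ge\ w(K)-w(V\setminus K).\tag{1}$$

### 2.1. Removing 4-Cycles and Wheels

Call a graph *reduced* if it has no induced 4-cycle and every neighborhood induces a chordal graph.

If $G$ is not reduced, we find in polynomial time either an induced 4-cycle or an induced cycle of length $l\ge5$ inside some $N(v)$. Let $c$ be 1 on the cycle, $l-4$ on $v$ in the second case, and 0 elsewhere. Every cluster set $K$ satisfies $c(K)\le c(V)/2$. Indeed, $K$ omits at least two nodes of the cycle, and if it contains $v$, then it contains at most two of them.

Subtract from $w$ the largest multiple of $c$ that keeps it nonnegative, delete the nodes of weight zero, and repeat. After at most $n$ rounds we have a reduced graph with weights $w'$, which we extend by zero to $V$. Every cluster set $K$ satisfies $(w-w')(K)\le(w-w')(V\setminus K)$. So (1) for $w'$ implies (1) for $w$.

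We may therefore assume that $G$ is reduced and, after scaling, that its weights are positive integers.

### 2.2. The Formulation

A *fractional cluster set* assigns a value $y_C\ge0$ to each clique $C$, subject to

$$\text{(FCS)}\qquad\sum_{C:\,C\cap M\ne\emptyset}y_C\le1\qquad\text{for every clique }M.$$

Put $p_v=\sum_{C\ni v}y_C$ and $x_v=1-p_v$. We will use the following consequence of (FCS):

$$\sum_{C:\,C\cap M\ne\emptyset,\ v\notin C}y_C\le x_v\qquad\text{for every clique $M$ and every }v\in M.\tag{2}$$

A graph with no induced 4-cycle has $O(n^2)$ maximal cliques [Far89], and they can be listed in polynomial time [TIAS77]. We can therefore work with variables $s_{M,v}\ge0$, one for each maximal clique $M$ and each $v\in M$:

$$\text{(FCS2)}\qquad\sum_{M}\ \max_{v\in M\cap M'}s_{M,v}\le1\qquad\text{for every maximal clique }M'.$$

An empty maximum is zero. These conditions define a polytope with an evident separation algorithm.

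A solution of (FCS2) gives a solution of (FCS) with polynomial support and with $p_v=\sum_{M\ni v}s_{M,v}$. For each $M$, give each nonempty level set $\{v\in M:s_{M,v}\ge\theta\}$ the length of the interval of values $\theta>0$ that produce it, and add these values over $M$.

Every cluster set $K$ gives a solution of (FCS2) in which $p$ is the indicator vector of $K$. Place each cluster in one maximal clique $M$ containing it, and set $s_{M,v}=1$ on that cluster. This is feasible because a clique meets at most one cluster.

### 2.3. Constructing the List

**THEOREM 2.2.** *Let $G$ be reduced, let $y$ be a rational fractional cluster set given by its support, and let $0<\delta<1$ be rational. In deterministic time polynomial in the encoding length of these data, one can compute an explicit probability distribution on cluster sets $J$ such that*

$$\Pr[v\in J]\ge 2-\frac1{p_v}-\delta\qquad\text{whenever }p_v>\tfrac12 .$$

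The proof occupies Sections 3 and 4. The target $2-1/p_v$ is chosen so that its product with $p_v$ is $2p_v-1$, the fractional contribution of $v$ to the right side of (1) per unit of weight.

*Proof of Theorem 2.1.* Add to (FCS2), for every cluster set $J$, the inequality

$$\sum_{v\in V}w_v(2p_v-1)-\sum_{v\in J}w_vp_v\ \ge\ 1.\tag{3}$$

Given a rational solution of (FCS2), apply Theorem 2.2 with $\delta=1/(2w(V))$. The expected value of the left side of (3) is at most $1/2$. Hence some $J$ in the support gives a violated inequality.

We thus have a polynomial time oracle that cuts off every rational point by an inequality of polynomial encoding length. With this oracle the ellipsoid method stops after polynomially many calls, and the inequalities returned have no common solution [GLS88, Chapter 6]. Output the sets $J$ that occur in them.

The point of (FCS2) associated with a cluster set $K$ must violate (3) for a listed $J$. This says that $w(K)-w(V\setminus K)-w(J\cap K)<1$. The weights are integers, so (1) follows. ∎

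## 3. THE STRUCTURE OF FRACTIONAL SOLUTIONS

To prove Theorem 2.2, first delete all nodes with $p_v\le1/2$. In the remaining graph keep one node from each class of twins, choosing one with the largest $p_v$. Restrict $y$ by intersecting each clique with the set of retained nodes and adding the values of equal intersections.

The new graph is reduced and has no twins. A cluster set in it remains a cluster set when each node is replaced by its twin class, and $2-1/p$ increases with $p$. It therefore suffices to treat this graph.

**In Sections 3 and 4, $G$ is reduced and has no twins, and $p_v>1/2$ for all $v$.** Put

$$q_v=2p_v-1\in(0,1],\qquad f(Q)=2\sum_{C:\,C\cap Q\ne\emptyset}y_C-1\quad\text{for a clique }Q.$$

Thus $f(\{v\})=q_v$, $f(Q)>0$, and $x_v=(1-q_v)/2<1/2$.

### 3.1. One Neighborhood

**LEMMA 3.1.** *For each node $v$ there is a random cluster set $K_v\subseteq N[v]$ such that, for every clique $Q\subseteq N[v]$,*

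$$\Pr[Q\text{ is a cluster of }K_v]=\sum_{C:\,C\cap N[v]=Q}y_C.$$

*Proof.* The graph $G[N[v]]$ is chordal. Its maximal cliques can therefore be arranged in a tree so that those containing any given node form a subtree [Gav74]. The maximal cliques meeting a clique $Q$ then form a subtree $T_Q$. Two cliques are separated exactly when their subtrees are disjoint.

Give $T_Q$ the weight displayed in the lemma. By (FCS), the subtrees through any tree node have total weight at most 1. Pairwise intersecting subtrees share a node, so every clique in the intersection graph of the subtrees has weight at most 1. This intersection graph is chordal [Gav74], hence perfect. In a perfect graph, a nonnegative vector of weight at most 1 on every clique is a convex combination of indicator vectors of independent sets [Chv75]. That combination defines $K_v$. ∎

The sets $K_v$ are used only in the analysis. If $v\in K_v$, which has probability $p_v$, then $K_v$ is a single clique. Also, $f(Q)=2\Pr[K_v\cap Q\ne\emptyset]-1$ for every clique $Q\subseteq N[v]$.

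**LEMMA 3.2.** *If $Q_1,\dots,Q_d$ are pairwise separated cliques in $N(v)$, with $d\ge1$, then*

$$\sum_{i=1}^d f(Q_i)+(d-1)q_v\le1.$$

*Proof.* The set $K_v$ meets at most one $Q_i$ when it contains $v$, and at most $d$ of them otherwise. Hence $\sum_i f(Q_i)\le2(p_v+dx_v)-d=1-(d-1)q_v$. ∎

### 3.2. Nodes That Split a Clique

For a clique $Q$ let $Z_Q=\bigcap_{u\in Q}N[u]$. If $a\in Q$, then $N[a]\setminus Z_Q$ is the set of neighbors of $a$ that split $Q$.

**LEMMA 3.3.** *For every clique $Q$ and every $a\in Q$,*

$$f(Q)\ge q(Q)+q(N[a]\setminus Z_Q).$$

*Proof.* Fix $a$ and extend $f$ to all nonempty $D\subseteq N[a]$ by $f(D)=2\Pr[K_a\cap D\ne\emptyset]-1$. Then

$$f(A\cup B)=f(A)+f(B)+1-2\Pr[K_a\text{ meets both }A\text{ and }B].\tag{4}$$

We prove two statements, the first of which contains the lemma.

(a) If $Q\subseteq N[a]$ is a clique and every node of $W\subseteq N(a)$ splits $Q$, then $f(Q)\ge q(Q)+q(W)$.

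(b) If $\emptyset\ne D\subseteq N(a)$, then $f(D)\ge q(D)$.

We use induction on $|Q|+|W|$ in (a) and on $|D|$ in (b), proving (a) before (b) at each size.

Statement (a) is trivial for $|Q|=1$. Otherwise some node $u$ splits $Q$, since there are no twins. Choose $u\in W$ if $W\ne\emptyset$. Let $A=Q\cap N(u)$ and $B=Q\setminus A$.

Suppose first that $W=\emptyset$. A clique that meets both $A$ and $B$ meets the clique $A\cup\{u\}$ and omits $u$. By (2), the probability in (4) is at most $x_u<1/2$. So $f(Q)\ge f(A)+f(B)\ge q(Q)$ by induction.

Suppose now that $W\ne\emptyset$. Let $W_A$ consist of the nodes of $W$ that split $A$, and $W_B$ of the other nodes of $W$ that split $B$. Let $D$ be the rest of $W$, so that $u\in D$. Each node of $D$ is adjacent to all of one of $A,B$ and to none of the other. A cluster set therefore cannot meet all three of $A,B,D$. By (4) and induction,

$$f(Q)\ge f(A)+f(B)+f(D)\ge q(Q)+q(W_A)+q(W_B)+q(D).$$

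This proves (a).

For (b), let $Q$ be a maximal clique of $G[D]$. Let $W$ be the nodes of $D\setminus Q$ with a neighbor in $Q$, and let $D'=D\setminus(Q\cup W)$. By maximality every node of $W$ splits $Q$, so $f(Q)\ge q(Q)+q(W)$. If $D'=\emptyset$, we are done. Otherwise $K_a$ can meet both $Q$ and $D'$ only when it omits $a$, which has probability less than $1/2$. By (4) and induction, $f(D)\ge f(Q\cup D')\ge f(Q)+f(D')\ge q(D)$. ∎

## 4. THE ROUNDING PROCEDURE

### 4.1. Sampling with Quotas

The *quota* of a node $v$ is $\rho_v=\rho(q_v)$, where

$$\rho(q)=\frac{4q}{(1+q)^2}.$$

The function $\rho$ is concave on $[0,1]$, it satisfies $\rho(q)\le\min\{1,4q\}$, and $p_v\rho_v=2-1/p_v$.

We maintain the distribution of a cluster set $J$, initially empty, and counters $\tau_v$, initially zero. A node $v$ is *free* if $J\cap N[v]=\emptyset$. It is *active* if $\rho_v-\tau_v>\delta$. Being free is a random event, whereas being active is not. While an active node exists, perform the following step. Within a step, "free" and "active" refer to its beginning.

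1. Let the *length* $h$ of the step be the largest power of $1/2$ such that $h\le1/n$ and $h\Pr[v\text{ free}]\le\rho_v-\tau_v$ for every active $v$.
2. Independently of $J$, choose each clique $C$ with probability $hy_C$, and no clique with the remaining probability. Add to $J$ all active free nodes of $C$.
3. Increase $\tau_v$ by $h\Pr[v\text{ free}]$ for every active $v$.
4. Reduce the support of the distribution, as described below.

The choice in part 2 is well defined because $\sum_Cy_C\le\sum_vp_v\le n$. The added nodes form a clique separated from all earlier clusters, so $J$ remains a cluster set. At all times $\tau_v\le\rho_v$ and $\Pr[v\in J]=p_v\tau_v$. An inactive node therefore has the probability required by Theorem 2.2.

A *trace at $v$* is a nonempty set $C\cap N(v)$ with $y_C>0$ and $v\notin C$. Part 4 preserves the probabilities $\Pr[v\in J]$, and the probabilities $\Pr[J\cap Z=\emptyset]$ for the following polynomially many sets $Z$:

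- $N[a]\cup N[b]$, for all nodes $a,b$, including $a=b$;
- $N[v]\cup Z_Q$, for all nodes $v$ and all traces $Q$ at $v$.

Together with total mass 1, these conditions form a linear system in the probabilities of the sets in the current support. Part 4 replaces the distribution by a basic nonnegative solution, which has polynomial support. The arguments below carry only these preserved probabilities from one step to the next.

**LEMMA 4.1.** *At the beginning of each step, every active node $v$ satisfies*

$$\Pr[v\text{ free}]\ge p_v(\rho_v-\tau_v).$$

*Complexity, and proof of Theorem 2.2.* Assume Lemma 4.1. If $h>1/(2n)$, the step multiplies $\rho_v-\tau_v$ by at most $1-1/(4n)$ for every active $v$. Otherwise the maximality of $h$ shows that the step at least halves $\rho_v-\tau_v$ for some active $v$. Hence the procedure ends after $O(n\log(2/\delta))$ steps.

Each step is computed exactly, and $h\ge\min\{\delta,1/n\}/2$. A step multiplies the common denominator of the probabilities by a common denominator of the numbers $hy_C$ and by the determinant of a $0,1$ matrix of polynomial order. All numbers therefore have polynomial length. ∎

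It remains to prove Lemma 4.1. Fix a moment at which $v$ is active. All sums over steps below refer to the steps completed before that moment, in each of which $v$ was active. For a trace $Q$ at $v$ define

$$t(Q)=\sum_{\text{steps}}h\,\Pr[v\text{ is free and }Q\text{ contains an active free node}].$$

This measures how long $v$ has been exposed to $Q$. Clearly $t(Q)\le\tau_v\le\rho_v\le1$.

### 4.2. The Exposure to One Clique

If $Q=\{a\}$, then $t(Q)\le\rho_a$. A larger clique can expose $v$ for longer, because its nodes need not lose their freedom together. The next lemma bounds the excess.

Let $a$ be a node of $Q$ that has been active for the greatest number of steps, and put

$$\alpha=q_a,\qquad Q'=Q\setminus\{a\},\qquad W=N[a]\setminus Z_Q,\qquad\xi=\max\{0,\ t(Q)-\rho_a\}.$$

**LEMMA 4.2.** *The excess $\xi$ satisfies the following bounds.*

(i) $\xi\le4q(Q')$.

(ii) $\xi\le2(1-\alpha)\,q(W)/p_v$.

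(iii) *If $q_v>1/3$, then $\xi\le3q(Q')$ when $\alpha\ge1/34$, and $\xi\le\frac{12}5q(Q')$ when $\alpha\ge1/8$.*

*Proof.* Whenever some node of $Q$ is active, so is $a$. The outcomes in which $a$ is free contribute at most $\tau_a\le\rho_a$ to $t(Q)$. Hence

$$\xi\le\sum_{\text{steps with $a$ active}}h\,\Pr[v\text{ is free, $a$ is not free, and some active }b\in Q'\text{ is free}].\tag{5}$$

(i) For $b\in Q'$ let $O_b$ be the sum of $h\Pr[a\text{ and }b\text{ are free}]$ over the steps in which $b$ was active. By (5),

$$\xi\le\sum_{b\in Q'}(\tau_b-O_b).\tag{6}$$

Since $\tau_b\le\rho_b\le4q_b$, this proves (i).

(ii) Let $\mathcal E$ be the event that $J$ misses $N[v]\cup Z_Q$ but meets $N[a]$. It contains the event in (5). Since $Z_Q\subseteq N[a]$, its probability is the difference of two probabilities preserved by part 4.

Consider a step in which $a$ is active. If $\mathcal E$ holds, it ceases to hold whenever the chosen clique contains $v$. If $\mathcal E$ begins to hold, then $a$ was free, and the added nodes meet $N[a]$ but miss $Z_Q$. As $a\in Z_Q$, the chosen clique omits $a$ and contains an active free node $u\in W$. Applying (2) to $\{a,u\}$, we see that the step changes $\Pr[\mathcal E]$ by at most

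$$h\,x_a\sum_{u\in W\text{ active}}\Pr[u\text{ free}]\ -\ h\,p_v\Pr[\mathcal E].$$

The probability starts at zero and stays nonnegative. Summing over these steps gives $p_v\xi\le x_a\tau(W)\le2(1-\alpha)q(W)$.

(iii) Fix $b\in Q'$ and write $\beta=q_b$. Let $R$ be the total $y$-value of the cliques that meet $N[a]\cup N[b]$. We claim that

$$R\le1+\frac1{3\alpha}+\frac1{3\beta}.\tag{7}$$

Since $q_v>1/3$, Lemma 3.2 shows that $K_v$ has at most three clusters. The cliques meeting $N[v]$ therefore have total value at most $p_v+3x_v\le5/3$.

Next let $u\in\{a,b\}$, and suppose that $m\ge1$ clusters of $K_u$ miss $N[v]$. Then $u\notin K_u$. These clusters and $\{v\}$ are pairwise separated cliques in $N(u)$, so Lemma 3.2 gives $q_v+mq_u\le1$. The cliques that meet $N[u]$ and miss $N[v]$ thus have total value at most

$$x_u\cdot\frac2{3q_u}=\frac1{3q_u}-\frac13.$$

Adding the three bounds proves (7).

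The probability $\phi$ that $a$ and $b$ are both free never increases, and a step lowers it by at most $hR\phi$. After the steps in which $b$ was active, it is therefore at least $1-RO_b$. These steps have total length at least $\tau_b$. Hence $O_b\ge\tau_b(1-RO_b)$, that is, $O_b\ge\tau_b/(1+R\tau_b)$. The function $\tau-\tau/(1+R\tau)$ is increasing, so (7) gives

$$\tau_b-O_b\le\rho_b-\frac1{R+1/\rho_b}\le\beta\left(\frac4{(1+\beta)^2}-\frac{12}{D}\right),\qquad D=7+\Bigl(18+\frac4\alpha\Bigr)\beta+3\beta^2 .$$

If $\alpha\ge1/34$, we may increase $D$ to $7+154\beta+3\beta^2$. The expression in parentheses is then at most 3, because

$$(12+3D)(1+\beta)^2-4D\ge5-88\beta+954\beta^2>0.$$

If $\alpha\ge1/8$, we may increase $D$ to $7+50\beta+3\beta^2$. The expression is then at most $12/5$, because

$$(15+3D)(1+\beta)^2-5D\ge1-28\beta+330\beta^2>0.$$

Both quadratics have negative discriminant. Now (6) proves (iii). ∎

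For an integer $d\ge2$ put $\theta=1/(2d-1)$. The tangent to $\rho$ at $\theta$ is

$$\ell(s)=\frac{2d-1}{d^2}+\lambda(s-\theta),\qquad\lambda=\frac{(d-1)(2d-1)^2}{d^3}.$$

**LEMMA 4.3.** *If $d\ge2$ and $q_v>\theta$, then $t(Q)\le\ell(f(Q))$ for every trace $Q$ at $v$.*

*Proof.* Lemma 3.3 gives $f(Q)\ge\alpha+q(Q')+q(W)$. It therefore suffices to show that

$$\xi\le\ell(\alpha)-\rho(\alpha)+\lambda\bigl(q(Q')+q(W)\bigr).\tag{8}$$

By concavity, $\ell(\alpha)-\rho(\alpha)\ge0$.

Let $d\ge3$. Parts (i) and (ii) of Lemma 4.2 give

$$q(Q')+q(W)\ge\frac\xi4+\frac{\xi p_v}2=\xi\,\frac{2+q_v}4 .$$

For $d=3$ the last fraction exceeds $11/20$, and $\lambda=50/27>20/11$. For $d\ge4$ it exceeds $1/2$, and $\lambda\ge147/64>2$. In both cases (8) follows.

Let $d=2$. Then $q_v>1/3$, $p_v>2/3$, and $\lambda=9/8$. Moreover,

$$\ell(\alpha)-\rho(\alpha)=\frac{(1-3\alpha)^2(3+\alpha)}{8(1+\alpha)^2},\qquad\xi\le1-\rho(\alpha)=\frac{(1-\alpha)^2}{(1+\alpha)^2}.$$

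We may assume that $\alpha<1$, since otherwise $\xi=0$. Lemma 4.2 gives $q(W)\ge\xi/(3(1-\alpha))$ and $q(Q')\ge\xi/\gamma$, with $\gamma$ as in the table below. So (8) follows from

$$\xi\left(1-\frac9{8\gamma}-\frac3{8(1-\alpha)}\right)\le\ell(\alpha)-\rho(\alpha).$$

This is clear if the factor in parentheses is not positive. Otherwise, by the upper bound on $\xi$, it suffices that

$$\Delta=(1-3\alpha)^2(3+\alpha)-\Bigl(8-\frac9\gamma\Bigr)(1-\alpha)^2+3(1-\alpha)\ \ge\ 0.$$

Expanding gives the following identities.

| Range | $\gamma$ | Identity |
|---|---|---|
| $\alpha<1/34$ | $4$ | $4\Delta=(1-34\alpha)+61\alpha^2+36\alpha^3$ |
| $1/34\le\alpha<1/8$ | $3$ | $\Delta=(1-2\alpha)(1-8\alpha)+9\alpha^3$ |
| $\alpha\ge1/8$ | $12/5$ | $16\Delta=(28-193\alpha+340\alpha^2)+9\alpha(4\alpha-1)^2$ |

Each right side is nonnegative in its range. For the last one, note that $193^2=37249<38080=4\cdot28\cdot340$. ∎

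### 4.3. The Exposure to the Whole Neighborhood

*Proof of Lemma 4.1.* The node $v$ loses its freedom when the chosen clique either contains $v$ or omits $v$ and contains an active free neighbor of $v$. Summing over the steps and using Lemma 3.1, we get

$$\Pr[v\text{ not free}]\le p_v\tau_v+\mathbb E\Bigl[\mathbf 1_{v\notin K_v}\sum_{Q\text{ a cluster of }K_v}t(Q)\Bigr].\tag{9}$$

Fix an outcome of $K_v$ that has positive probability and omits $v$. Its clusters $Q_1,\dots,Q_d$ are pairwise separated traces at $v$. We show that

$$\sum_{i=1}^dt(Q_i)\le\frac1{p_v}=\frac2{1+q_v}.\tag{10}$$

If $(2d-1)q_v\le1$, the sum is at most $d\rho_v=4dq_v/(1+q_v)^2\le2/(1+q_v)$.

Otherwise $d\ge2$ and $q_v>\theta$. We have $d\,\ell(\theta)=2/(1+\theta)$ and $1-d\theta=(d-1)\theta$. Lemmas 4.3 and 3.2 therefore give

$$\sum_{i=1}^dt(Q_i)\le\sum_{i=1}^d\ell(f(Q_i))\le\frac2{1+\theta}-\lambda(d-1)(q_v-\theta).$$

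Since $2(d-1)^2\ge d$, we have $\lambda(d-1)\ge(2d-1)^2/(2d^2)=2/(1+\theta)^2$. The right side above is thus at most the value at $q_v$ of the tangent at $\theta$ to the convex function $2/(1+q)$. This proves (10).

By (9) and (10),

$$\Pr[v\text{ free}]\ge1-\frac{x_v}{p_v}-p_v\tau_v=p_v(\rho_v-\tau_v).\qquad∎$$

This completes the proofs of Theorems 2.2 and 2.1.

## 5. THE CONSTRAINED DELETION PROBLEMS

### 5.1. The 2-Approximation Algorithms

**THEOREM 5.1.** *Let $\mathcal F$ be a nonempty family of cluster sets of $G$ that is closed under taking subsets. Suppose that, given any cluster set $J$, a maximum weight member of $\mathcal F$ contained in $J$ can be found in polynomial time. Then minimizing $w(V\setminus K)$ over $K\in\mathcal F$ is 2-approximable in polynomial time.*

*Proof.* Solve the problem within each set on the list of Theorem 2.1, and return the best answer. If $K$ is optimal, then $J\cap K\in\mathcal F$ for every listed $J$. For one of these sets, $J\cap K$ has deletion weight at most $2w(V\setminus K)$. ∎

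**COROLLARY 5.1.** *Each of the four problems in the Introduction has a deterministic polynomial time 2-approximation algorithm. The matroid is given by an independence oracle. The same holds for the complementary problems on complete multipartite graphs.*

*Proof.* The clusters of a subset of $J$ are its nonempty intersections with the clusters of $J$.

*Bounded number of cliques.* Keep the $k$ heaviest clusters of $J$, or all of them if there are fewer.

*Bounded number and sizes.* Match the clusters of $J$ to the bounds $n_1,\dots,n_k$. The value of matching a cluster to $n_i$ is the largest weight of at most $n_i$ of its nodes. A maximum weight bipartite matching gives the optimum.

*Hereditary class.* Describe a cluster graph by its cluster sizes $c_1\ge c_2\ge\cdots$, padded with zeros. The induced subgraph order is then the componentwise order. By Higman's lemma [Hig52], this order has no infinite antichain. The class therefore has finitely many minimal excluded sequences $\mu$. A graph belongs to the class exactly when, for each such $\mu$, some index $i$ has $c_i<\mu_i$. There is a fixed finite number of ways to choose one index for each $\mu$, and each choice gives an instance of the preceding problem.

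*Matroid constraint.* Within $J$ the size bound defines a partition matroid. The problem is then weighted matroid intersection, which is polynomial [Edm79].

Complementing $G$ gives the multipartite versions. ∎

### 5.2. The Factor 2 Is Best Possible

The next lemma extends the pendant-edge reduction for cluster vertex deletion (see [ADFH23]).

**LEMMA 5.1.** *Let $\mathcal C$ be a hereditary class containing only cluster graphs, and containing arbitrarily large ones. For any constant $c$, a polynomial time $c$-approximation for weighted node deletion to $\mathcal C$ gives one for unweighted vertex cover.*

*Proof.* Let $H$ be a vertex cover instance. Give its nodes weight 1, and call a node *heavy* if its weight exceeds $c|V(H)|$.

If $\mathcal C$ contains all cliques, add a heavy universal node to the complement of $H$. If $\mathcal C$ contains $mK_2$, the disjoint union of $m$ edges, for all $m$, attach a heavy pendant node to each node of $H$.

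If neither holds, then the cliques in $\mathcal C$ have bounded size, so $\mathcal C$ contains all edgeless graphs. Let $r$ be the largest integer such that $rK_2+mK_1\in\mathcal C$ for all $m$. Choose $m$ with $(r+1)K_2+mK_1\notin\mathcal C$, and add to $H$ a disjoint heavy copy of $rK_2+mK_1$.

In each case the feasible deletion sets that avoid heavy nodes are exactly the vertex covers of $H$. A $c$-approximate solution contains no heavy node. ∎

Approximating vertex cover within any constant below 2 is NP-hard under the Unique Games Conjecture [KR08], and the preprint [OAI26] proves this NP-hardness without that assumption. The same lower bound thus holds for every class in Lemma 5.1, including the class of at most $k$ cliques for each $k\ge1$.

## EPILOGUE

Closure under subsets is used essentially in Theorem 5.1, which says nothing about leaving *exactly* $k$ cliques or about lower bounds on their sizes. The running time is polynomial but large, because the rounding procedure is called inside the ellipsoid method. We do not know whether the list can be built by a combinatorial algorithm, or whether a single set $J$ that works for all $K$ can be found in polynomial time. Such a set always exists, since a maximum weight cluster set satisfies (1) for every $K$.
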